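\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}[1]{N_{\mathrm{#1}}}
\newcommand{\Ntr}[1]{N^{\mathrm{tr}}_{\mathrm{#1}}}

\title{The Minimal Assumption for Multi-Agent RL:\\ A Reduction Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We characterize when equilibria of general-sum Markov games can be learned under general function approximation. Let $\cP$ be any finite class of transition models, with arbitrary known rewards. Up to a factor $\log|\cP|$ and polynomial factors in the horizon and the number of agents, Nash, correlated and coarse correlated equilibria are learnable exactly when a single agent can learn a best response to fixed deterministic opponents. The reduction is black-box, preserves the rate $\eps^{-2}$, and does not pay for the number of states or joint actions. The factor $\log|\cP|$ is unavoidable, even in two-player zero-sum games. It disappears under a stronger single-agent hypothesis: if one controller can optimize every reward on trajectories with polynomially many episodes, then Nash equilibria can be learned with polynomially many episodes, however large $\cP$ is. The key step shows that such a controller can evaluate any $K$ policies at a cost polylogarithmic in $K$.
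\end{abstract}

\tableofcontents

\section{Introduction}
Multi-agent reinforcement learning (MARL) is usually studied through general-sum Markov games \cite{littman}. Agents with different rewards act on one unknown environment. The aim is to find a Nash equilibrium (NE), a correlated equilibrium (CE) or a coarse correlated equilibrium (CCE) from few episodes. In a large state space this requires function approximation, together with some assumption that makes exploration possible.

Such assumptions are normally obtained by strengthening a single-agent complexity measure. Xiong, Liu, Wang and Yang \cite{xiong} ask for the weakest one. They propose the multi-agent decoupling coefficient (MADC) and prove that it suffices for all three equilibria. It asks more than its single-agent ancestor: it controls the prediction error of every joint policy, not just the greedy ones. It can also be exponential in the number of agents, and it comes with no converse. Measures based on the decision-estimation coefficient do come with lower bounds, but these are polynomially far from the upper bounds \cite{ffgr}. This leaves the following question.

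\begin{center}
For which model classes can equilibria be learned sample-efficiently,\\ and does this require anything beyond single-agent RL?
\end{center}

We answer it with reductions that hold for every model class and treat the single-agent algorithm as a black box.

\paragraph{Our Contributions.}
\begin{itemize}
\item We give a necessary and sufficient condition (Theorem~\ref{thm:main}). Any CCE learner can learn a best response to deterministic opponents. Conversely, any learner for that single-agent problem yields a Markov NE, with overhead $\log|\cP|$ times a polynomial in the horizon and the number of agents.
\item We show that the factor $\log|\cP|$ is needed (Theorem~\ref{thm:sep}). There are classes in which every single-agent problem with a Markov reward takes $11/\eps^2$ episodes, while one two-player zero-sum game takes nearly $\log|\cP|$ episodes, a number exponential in the horizon.
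\item We remove all dependence on the size of the class when a single controller can optimize rewards that depend on the whole trajectory (Theorem~\ref{thm:free}). Along the way we prove that the ability to find one good policy implies the ability to evaluate exponentially many (Theorem~\ref{thm:eval}).
\end{itemize}
The results concern sample complexity in the worst case over rewards. We make no claim about regret or running time.

\section{Related Work}
\paragraph{Markov Games}
In tabular games, CE and CCE can be learned at a cost polynomial in the individual action counts \cite{vlearning,song}. An NE needs exponentially many queries in the number of agents \cite{rubinstein}. Reward-free exploration is known to suffice for solving tabular games \cite{sharp}. Our hypotheses are weaker than reward-free learning, since the learner sees the reward before exploring and returns only one policy.

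\paragraph{MARL with Function Approximation}
Sufficient conditions are given in \cite{exploiter,cmb,xiong} for centralized function classes and in \cite{wang,cui,dai} for independent ones. Huang, He and Krause \cite{huang} compare mean-field games with single-agent RL through an eluder dimension.

The closest work is by Foster, Foster, Golowich and Rakhlin \cite{ffgr}. They bound the multi-agent decision-estimation coefficient by the coefficients of induced single-agent problems, in which the opponents may randomize. This anticipates the upper bound in Theorem~\ref{thm:main}. Our bound starts from an arbitrary learner and uses only deterministic opponents, which is what allows a converse with the same exponent of $\eps$. We know of no earlier counterpart of Theorems~\ref{thm:sep}--\ref{thm:eval}.

\paragraph{Techniques}
Our algorithm combines halving with equivalence queries \cite{angluin}, the geometric median \cite{minsker}, tempered likelihoods \cite{zhang} and information relaxation \cite{brown}. Theorem~\ref{thm:eval} turns a tester into a predictor, in the spirit of \cite{vadhan}. Its proof uses an information bound familiar from \cite{bjks,sz}, the inference-and-halving scheme of \cite{klmz}, enumeration of a learner's outputs as in \cite{hopkins}, and the probing reduction of \cite{langford}. Theorem~\ref{thm:free} adds the perturbation argument of \cite{kv} and the Frank--Wolfe method \cite{fw}.

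\section{Models and Preliminaries}
\subsection{Notation}
We write $\TV$ for total variation distance and $D_{\mathrm H}^2(p,q)=1-\sum\sqrt{pq}$. The letter $C$ and the symbols $O,\Omega$ involve only absolute constants. The symbol $\widetilde O$ also hides powers of the logarithms of $n$, $H$, $1/\eps$ and $\log|\cP|$.

\subsection{Markov Games}
There are $n$ agents, a finite state set $\cS$, a finite joint action set $\cA=\prod_i\cA_i$, a horizon $H$ and a fixed initial state $s_1$. We assume $|\cS|,|\cA|,H\ge2$. A \emph{model} $P$ consists of kernels $P_h(\cdot\mid s,a)$ for $h<H$. A \emph{history} is $x_h=(s_1,a_1,\dots,s_h)$, and a \emph{trajectory} is $\tau=(x_H,a_H)$. There are at most $e^\Lambda$ trajectories, where
\[
\Lambda=H\ln(|\cS||\cA|).
\]

A \emph{pure policy} maps histories to actions. It is Markov if it depends only on $(h,s_h)$. A \emph{policy} is a distribution over pure policies. A randomized rule is identified with the policy that draws its action independently at every history, or at every $(h,s)$ if the rule is Markov. The law of a trajectory factors as
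\[
P^\pi(\tau)=P(\tau)\,\pi(\tau).
\]
Here $P(\tau)$ is the product of the transition probabilities, and $\pi(\tau)$ is the probability that the drawn pure policy agrees with every action of $\tau$. We use the same notation for prefixes of $\tau$. For a function $R$ of the trajectory, let $V^P(\pi,R)=\E^{P,\pi}R(\tau)$. We omit $P$ when it is the true model.

A \emph{trajectory reward} is any $R$ with values in $[0,1]$. A \emph{Markov reward} has the form $\sum_h r_h(s_h,a_h)$ with $r_h\in[0,1/H]$. Each agent $i$ has a known reward $R_i$.

\begin{definition}[Equilibria]
A joint policy $\pi$ is an $\eps$-CCE if $V(\mu\times\pi_{-i},R_i)\le V(\pi,R_i)+\eps$ for every agent $i$ and every policy $\mu$ of that agent. It is an $\eps$-NE if, in addition, the agents' pure policies are independent. It is an $\eps$-CE if no agent gains more than $\eps$ by replacing its drawn pure policy with a function of that policy.
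\end{definition}
Every $\eps$-NE is an $\eps$-CE, and every $\eps$-CE is an $\eps$-CCE. Our lower bounds use only Markov deviations, while our upper bounds allow all deviations.

\subsection{Function Approximation}
The true model belongs to a known class $\cP$. An algorithm chooses all agents' actions for $N$ episodes, using its observations and a random seed, and then outputs a policy. It \emph{solves} a task if it succeeds with probability at least $2/3$ for every $P\in\cP$.

\begin{definition}[Sample Complexities]
Each quantity below is the least $N$ such that every task of the stated kind, with known Markov rewards, can be solved in $N$ episodes.
\begin{itemize}
\item $\N{NE}(\eps)$, $\N{CE}(\eps)$, $\N{CCE}(\eps)$: output an $\eps$-equilibrium of that type.
\item $\N{BR}(\eps)$: given an agent $i$ and pure Markov policies $\sigma_{-i}$ of the others, output an $\eps$-optimal policy of $i$ against $\sigma_{-i}$.
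\item $\N{SA}(\eps)$: given one reward, output an $\eps$-optimal joint policy.
\end{itemize}
A superscript $\mathrm{tr}$ means that all trajectory rewards are allowed.
\end{definition}
Fixing $\sigma_{-i}$ leaves an ordinary Markov decision process with action set $\cA_i$. Any single-agent guarantee for these processes bounds $\N{BR}$.

\section{Algorithm and Results}
\subsection{Algorithm}
Let $\cP$ be finite, with $|\cP|\ge2$. The algorithm keeps a probability vector $w$ on $\cP$, initially uniform. Call $\alpha$ a \emph{level} if $\alpha=2^j\eps/2\le 2H$ for an integer $j\ge0$, and let $L$ be the number of levels. Set
\[
T=\lceil8\ln(9|\cP|)\rceil,\qquad m_\alpha=\Big\lceil\frac{3L\alpha\ln(9T)}{\eps}\Big\rceil,\qquad B_\alpha=\Big\lceil\frac{CH^2}{\alpha^2}\ln\Big(18nT\sum_{\alpha'}m_{\alpha'}\Big)\Big\rceil .
\]
The algorithm runs at most $T$ rounds, each with four steps.

\paragraph{Model Aggregation.} For each $(h,s,a)$, let $\widehat P_h(\cdot\mid s,a)$ be a distribution $q$ minimizing $\sum_{P'}w(P')\,\TV(q,P'_h(\cdot\mid s,a))$.

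\paragraph{Equilibrium Finding.} Start from $\widehat V_{i,H+1}=0$ and work backwards. Put $\widehat Q_{i,h}=r_{i,h}+\widehat P_h\widehat V_{i,h+1}$. Let $\widehat\pi_h(s)$ be an NE of the one-shot game $(\widehat Q_{i,h}(s,\cdot))_i$, with values $\widehat V_{i,h}(s)\in[0,1]$. Define the residual
\[
U_i(\tau)=\sum_{h<H}\Big(\widehat V_{i,h+1}(s_{h+1})-\widehat P_h\widehat V_{i,h+1}(s_h,a_h)\Big).
\]
Regrouping gives $U_i=\sum_hu_{i,h}(s_h,a_h)$ with $|u_{i,h}|\le1$. Thus $(1+u_{i,h})/(2H)$ defines a known Markov reward.

\paragraph{Audit.} For every agent $i$ and level $\alpha$, make $m_\alpha$ trials. In a trial, draw a pure Markov joint policy $\sigma\sim\widehat\pi$. Run the best-response learner for $i$ against $\sigma_{-i}$, with the reward above and accuracy $\alpha/(4H)$. Let $\nu$ be its output combined with $\sigma_{-i}$. Estimate $V(\nu,U_i)-V(\sigma,U_i)$ from $B_\alpha$ episodes of each policy. If the estimate is at least $3\alpha/8$, raise an \emph{alarm} and end the audit. If no trial raises an alarm, return $\widehat\pi$.

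\paragraph{Update.} After an alarm, collect $B_\alpha$ fresh trajectories from each of $\nu$ and $\sigma$. Multiply $w(P')$ by $\prod_\tau\sqrt{P'(\tau)}$ over these trajectories, and normalize.

\medskip
The audit shows the deviating agent all of its opponents' random choices in advance. This would usually let it gain even at an exact equilibrium. However, the learner optimizes the residual, which has mean zero under every policy when $\widehat P$ is correct. Any gain is therefore evidence against $\widehat P$.

\subsection{Theoretical Results}
Put $\overline N(\eps)=\sup_{t\in[\eps,1]}(t/\eps)\N{BR}(t)$. If $\N{BR}(t)\le dt^{-p}$ with $p\ge1$, then $\overline N(\eps)\le d\eps^{-p}$.

\begin{theorem}[Characterization]\label{thm:main}
For every finite class $\cP$ with $|\cP|\ge2$ and every $\eps\in(0,1]$,
\[
\N{BR}(nH^2\eps)\le\N{CCE}(\eps)\le\N{CE}(\eps)\le\N{NE}(\eps)\le\widetilde O\bigg(n\log|\cP|\,\Big(\overline N\Big(\frac{\eps}{8H}\Big)+\frac{H^2}{\eps^2}\Big)\bigg).
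\]
The algorithm above attains the upper bound and returns a Markov policy.
\end{theorem}
\begin{proof} See \S\ref{pf:main}. \end{proof}

\begin{corollary}
Let $d\ge1$ and $p\ge2$. If $\N{BR}(\eps)\le d\eps^{-p}$ for all $\eps$, then $\N{NE}(\eps)=\widetilde O(n(8H)^pd\,\eps^{-p}\log|\cP|)$. If $\N{CCE}(\eps)\le d\eps^{-p}$ for all $\eps$, then $\N{BR}(\eps)\le(nH^2)^pd\,\eps^{-p}$.
\end{corollary}

Apart from $n$ and $H$, the two sides differ only by $\log|\cP|$, the estimation cost that also appears in \cite{xiong,ffgr}. This factor cannot be avoided.

\begin{theorem}[Separation]\label{thm:sep}
For every $k\ge5$ there is a class with two agents, two actions each, $H=k+2$, $\log|\cS|=O(k)$ and $\log_2|\cP|=2^k$, such that
\[
\N{BR}(\eps),\ \N{SA}(\eps)\le 11/\eps^2\quad\text{for all }\eps\in(0,1],\qquad \N{CCE}\big(1/(5H)\big)=\Omega(2^k/k^2).
\]
The lower bound holds for a turn-based constant-sum game.
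\end{theorem}
\begin{proof} See \S\ref{pf:sep}. \end{proof}

The separation relies on the fact that a Markov reward cannot refer to earlier actions. When rewards can do so, no such separation exists for a single controller.

\begin{theorem}[Reduction without the Class Size]\label{thm:free}
Let $\cP$ be any class, finite or infinite. Suppose that, for some $d,p\ge1$,
\begin{equation}\label{eq:hyp}
\Ntr{SA}(\eps)\le d\,\eps^{-p}\qquad\text{for all }\eps\in(0,1].
\end{equation}
Then for every $n$, every factorization $\cA=\prod_{i\le n}\cA_i$ and every $\eps\le1/2$,
\[
\Ntr{NE}(\eps)\le(dn\Lambda/\eps)^{O(p^2)}.
\]
\end{theorem}
\begin{proof} See \S\ref{pf:free}. \end{proof}

The equilibrium returned here may depend on the history. The numbers of states and joint actions enter only through their logarithms. If agent 1 holds all the actions, then $\Ntr{SA}\le\Ntr{CCE}$. So, with trajectory rewards, a class is polynomially learnable by one agent if and only if its equilibria are polynomially learnable under every division of control.

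The main ingredient is a statement about single-agent RL.

\begin{theorem}[Optimization Implies Evaluation]\label{thm:eval}
Assume \eqref{eq:hyp} and let $\eps,\delta\le1/2$. Given any $K$ pairs $(\pi,R)$ of a pure policy and a trajectory reward, all $K$ values $V(\pi,R)$ can be estimated within $\eps$, with probability at least $1-\delta$, from $(d\Lambda/\eps)^{O(p^2)}\log^2(2K/\delta)$ episodes.
\end{theorem}
\begin{proof} See \S\ref{pf:eval}. \end{proof}

In particular, one can find a nearly best policy in any finite class $\Pi$ of pure policies at a cost polynomial in $\log|\Pi|$. One can also estimate the whole normal-form game on $\Pi$, which is the object that \cite{xiong} solves.

The idea is to pack many claimed value functions into one reward, so that a single false claim creates a profitable policy. The learner then tests all the claims with a number of episodes that does not depend on how many there are. So short a record is barely affected by adding one more true claim, but it must be affected by adding a false one. The size of this effect is a likelihood ratio in which the unknown model cancels. We can therefore check new claims on old data.

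\section{Relationships with MADC and Tractable RL Problems}
\subsection{Decoupling Coefficients}
Let $\ell(P',\pi)=\sum_{h<H}\E^{P,\pi}D_{\mathrm H}^2\big(P'_h(\cdot\mid s_h,a_h),P_h(\cdot\mid s_h,a_h)\big)$. The model-based MADC of \cite{xiong} is the least $d\ge1$ such that
\begin{equation}\label{eq:dc}
\sum_{k=1}^K\big(V^{P^k}(\pi^k,R)-V^P(\pi^k,R)\big)\le\frac1\lambda\sum_{k=1}^K\sum_{t<k}\ell(P^k,\pi^t)+\lambda d+6dH
\end{equation}
for all $\lambda>0$, each agent's reward $R$, and all sequences of models $P^k$ and pure joint policies $\pi^k$. We take these policies to be the deterministic Markov ones.

Define $d_{\mathrm{uni}}$ by requiring \eqref{eq:dc} for all $P\in\cP$ and all Markov rewards, but only for sequences $\pi^k=\mu^k\times\sigma_{-i}$ in which $\sigma_{-i}$ is fixed and $\mu^k$ is a best response in $P^k$. This is a single-agent coefficient of the kind studied in \cite{dann,gec}. It is at most the largest MADC over models and rewards. For one fixed reward profile we claim no comparison.

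\begin{proposition}\label{prop:dc}
If $K\ge16\,d_{\mathrm{uni}}H\ln(3H|\cP|)/\eps^2$ and $\eps\le1$, then $\N{BR}(\eps)\le K$.
\end{proposition}
\begin{proof} This is the single-agent argument of \cite{mex}. See \S\ref{pf:dc}. \end{proof}

Suppose $d_{\mathrm{uni}}$ grows at most logarithmically in $K$. Up to logarithms, Theorem~\ref{thm:main} then gives an NE from $nH^3d_{\mathrm{uni}}\log^2|\cP|/\eps^2$ episodes. So a single-agent condition that holds for all rewards need not be strengthened to cover all joint policies.

The gain can be exponential. Take $H=2$ and $n$ agents with binary actions. For $z\in\{0,1\}^n$, let $P_z$ move to state 1 if the joint action is $z$, and to state 0 otherwise. Pay $1/2$ in state 1. Apply \eqref{eq:dc} to $P^k=P_{z_k}$ and $\pi^k=z_k$, for distinct wrong guesses $z_k$. All the terms $\ell$ vanish, so the MADC is at least $K/24$ for every $K<2^n$. On the other hand $\N{BR}\le2$, and Theorem~\ref{thm:main} gives $\N{NE}(\eps)=\widetilde O(n^2/\eps^2)$.

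\subsection{The Hypothesis of Theorem~\ref{thm:free}}
By Theorem~\ref{thm:sep}, trajectory rewards cannot be replaced by Markov rewards in \eqref{eq:hyp}. Joint control cannot be replaced by best responses either. Rubinstein \cite{rubinstein} shows that, for a constant $\eps_0>0$, finding an $\eps_0$-NE of an $n$-player binary-action game with payoffs $u_i\in[0,1]$ takes $2^{\Omega(n)}$ randomized payoff queries. Take $H=2$. Let action $a$ lead to state $i$ with probability $u_i(a)/n$, and to state 0 otherwise. Pay agent $i$ the amount $1/2$ in state $i$. For the class of all such models, $\N{NE}(\eps_0/(2n))=2^{\Omega(n)}$. A best response only compares two actions, so $\Ntr{BR}(\eps)=O(\eps^{-2})$.

\section{Conclusion}
Once the cost $\log|\cP|$ of estimation is granted, the minimal assumption for learning NE, CE or CCE is that one agent can learn a best response to deterministic opponents. That cost is necessary in general. It can be dropped when a single controller can optimize trajectory rewards. We have not optimized the exponent in Theorem~\ref{thm:free}. It remains open whether that theorem can preserve the rate in $\eps$, and whether it needs the factor $\log|\cS|$.

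\appendix
\section{Proof of Main Results}
\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
The two middle inequalities follow from the definitions.

\paragraph{Lower Bound.}
Fix $i$, $\sigma_{-i}$ and a Markov reward $R=\sum_h r_h$. Let $\mu^*$ be a pure Markov best response, with value $V^*$. Say that agent $j\ne i$ \emph{departs} at a step if its action differs from that of $\sigma_j$. Define a game as follows. Agent $j\neq i$ receives $1/H$ at each step where it does not depart, and $0$ otherwise. Agent $i$ receives $1/H$ at each step where someone departs, and $r_h/H$ otherwise.

Let $\pi$ be an $\eps$-CCE. Agent $j$ can secure the value 1, so it departs at some step with probability at most $H\eps$. Couple play against $\pi_{-i}$ with play against $\sigma_{-i}$ until the first departure. This gives
\[
V(\pi,R_i)\le V(\pi_i\times\sigma_{-i},R)/H+(n-1)H\eps .
\]
A departure pays agent $i$ the amount $1/H$, which is at least the whole of $R/H$. The same coupling therefore gives $V(\mu^*\times\pi_{-i},R_i)\ge V^*/H$. The CCE inequality for $i$ now yields
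\[
V^*-V(\pi_i\times\sigma_{-i},R)\le H\eps+(n-1)H^2\eps\le nH^2\eps .
\]
So the marginal $\pi_i$ solves the best-response task.

\paragraph{Upper Bound: Correctness.}
Let $\mathcal E$ be the event that every audit estimate is within $\alpha/8$ of its mean, where $\alpha$ is its level. Since $|U_i|\le H$, Hoeffding's inequality gives $\Pr(\mathcal E)\ge8/9$.

Fix a round. On every trajectory,
\[
R_i=\widehat V_{i,1}(s_1)+\sum_h\big(\widehat Q_{i,h}(s_h,a_h)-\widehat V_{i,h}(s_h)\big)+U_i .
\]
The middle sum has mean zero under $\widehat\pi$, and nonpositive mean under every $\mu\times\widehat\pi_{-i}$. Hence the gain of agent $i$ from any deviation is at most $\E_{\sigma\sim\widehat\pi}\,e_i(\sigma)$, where
\[
e_i(\sigma)=\max_\mu V(\mu\times\sigma_{-i},U_i)-V(\sigma,U_i)\in[0,2H].
\]
Suppose $\widehat\pi$ is not an $\eps$-NE. Then $\E e_i>\eps$ for some $i$. Since $e_i\le\eps/2+\sum_\alpha\alpha\one[e_i\ge\alpha]$, some level has $\Pr(e_i\ge\alpha)\ge\eps/(2L\alpha)$. Each trial at this level produces $V(\nu,U_i)-V(\sigma,U_i)\ge\alpha/2$ with probability at least $\eps/(3L\alpha)$. On $\mathcal E$ such a trial raises an alarm. All $m_\alpha$ trials fail to do so with probability at most $1/(9T)$. Over all rounds, the probability that $\mathcal E$ holds and an incorrect policy is returned is at most $1/9$.

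\paragraph{Upper Bound: Termination.}
Call an alarm \emph{genuine} if $V(\nu,U_i)-V(\sigma,U_i)\ge\alpha/4$. On $\mathcal E$ all alarms are genuine. Condition on a genuine alarm and define
\[
\Delta(P')=\sum_{\pi\in(\nu,\sigma)}\ \sum_{h<H}\E^{P,\pi}\,\TV\big(P'_h(\cdot\mid s_h,a_h),P_h(\cdot\mid s_h,a_h)\big).
\]
The definition of $U_i$ gives $\Delta(\widehat P)\ge\alpha/4$. Let $G=\{P'\in\cP:\Delta(P')<\alpha/16\}$. If $w(G)\ge3/4$, Lemma~\ref{lem:median} applied at each $(h,s,a)$ would give $\Delta(\widehat P)\le4\sum_Gw(P')\Delta(P')<\alpha/4$. So the complement of $G$ has weight at least $1/4$.

Consider the potential
\[
\Phi=\sum_{P'\in\cP}\prod_\tau\sqrt{P'(\tau)/P(\tau)},
\]
where the product is over all update trajectories so far. The weights $w(P')$ are proportional to its terms. A fresh trajectory from $\pi$ multiplies the term of $P'$, in expectation, by $1-D_{\mathrm H}^2(P'^\pi,P^\pi)\le1$. If $P'\notin G$, Lemma~\ref{lem:tv} gives $\TV(P'^\pi,P^\pi)\ge\alpha/(64H)$ for $\pi=\nu$ or $\pi=\sigma$. By the same lemma and the choice of $B_\alpha$, the update at least halves that term in expectation.

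Thus each genuine alarm multiplies $\Phi$ by at most $7/8$ in conditional expectation. Initially $\Phi=|\cP|$, and the true model keeps $\Phi\ge1$. The probability of $T$ genuine alarms is therefore at most $(7/8)^T|\cP|\le1/9$. Altogether, the algorithm returns an $\eps$-NE with probability at least $2/3$.

The number of episodes is at most $nT\sum_\alpha m_\alpha\big(\N{BR}(\alpha/(4H))+4B_\alpha\big)$. Every level satisfies $(\alpha/\eps)\N{BR}(\alpha/(4H))\le\overline N(\eps/(8H))$ and $(\alpha/\eps)H^2/\alpha^2\le2H^2/\eps^2$. This gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{pf:sep}
Let $K=2^k$ and let $X$ be a set of size $K^9$. Expectations and inner products on $X$ refer to the uniform measure. We index the coordinates of $z\in\{0,1\}^K$ by strings $b\in\{0,1\}^k$.

\paragraph{Partitions.}
For each $z$, partition $X$ into $K$ equal parts $X_{z,b}$, and put $\varphi_{z,b}=K\one_{X_{z,b}}-1$. We can arrange that
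\begin{equation}\label{eq:orth}
|\langle\varphi_{z,b},\varphi_{z',b}\rangle|\le1/(2K^2)\qquad\text{for all $b$ and all $z\ne z'$.}
\end{equation}
Indeed, choose the partitions independently at random. By Hoeffding's inequality for sampling without replacement, each of the at most $4^KK$ conditions fails with probability at most $2e^{-K^2/2}$.

For $u:X\to[0,1]$, call $z$ \emph{exceptional for} $(b,u)$ if the mean of $u$ on $X_{z,b}$ differs from $\E u$ by more than $1/K$. This difference equals $\langle\varphi_{z,b},u\rangle$. Suppose $M$ vectors $z$ are exceptional. Summing their $\varphi_{z,b}$ with suitable signs and applying Cauchy--Schwarz gives $M^2/K^2\le MK+M^2/(2K^2)$. Hence
\begin{equation}\label{eq:list}
\text{at most $2K^3$ vectors $z$ are exceptional for any given $(b,u)$.}
\end{equation}

\paragraph{The Class.}
There is one model $P_z$ for each $z$. In the first $k$ steps agent 1 spells a string $b$, and the state records the current prefix. The next state is a pair $(x,y)$, uniform on $X_{z,b}\times\{0,1\}^k$. If agent 2 now plays $a^{(2)}$, the final state is the bit
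\[
a^{(2)}\oplus(b\cdot y)\oplus z_b,
\]
where $b\cdot y$ is taken modulo 2. This transition is Markov, because $z$ and $x$ determine $b$. All other actions have no effect. Note that one episode through $b$ reveals $z_b$.

\paragraph{Single-Agent Learning.}
If $\eps<4/K$, learn all of $z$ in $K<4/\eps$ episodes. Otherwise fix a Markov reward. Let $c(b)$ be the largest reward available in the first $k$ steps while spelling $b$. Let $G(x,y,t)$ be the largest reward available from $(x,y)$ if the final state is $a^{(2)}\oplus t$. Put
\[
u_{b,t}(x)=\E_y\,G\big(x,y,(b\cdot y)\oplus t\big).
\]
All these functions are known. The best value through $b$ is $c(b)$ plus the mean of $u_{b,z_b}$ on $X_{z,b}$.

Let $E$ be the set of vectors exceptional for some $(b,u_{b,t})$. By \eqref{eq:list}, $|E|\le4K^4$. Play $b=0$ six times, and call $z'$ consistent if all six observed points lie in $X_{z',0}$. By \eqref{eq:orth}, a wrong $z'$ is consistent with probability at most $(2/K)^6$. So with probability at least $1-256/K^2\ge3/4$, no wrong member of $E$ is consistent. If some member of $E$ is consistent, output its optimal policy.

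Otherwise $z\notin E$, and the best value through each $b$ is within $1/K$ of $c(b)+\E u_{b,z_b}$. The difference $\E u_{b,0}-\E u_{b,1}$ is the Fourier coefficient at $b$ of the function $y\mapsto\E_x[G(x,y,0)-G(x,y,1)]$, which is bounded by 1. By Parseval's identity, it exceeds $\eps/2$ in absolute value for at most $4/\eps^2$ strings. Learn $z_b$ for these strings, and use the midpoint of the two values for the others. Every $b$ is now evaluated within $\eps/4+1/K\le\eps/2$. Choose the best $b$, learn its bit, and output the optimal policy through it. This takes at most $7+4/\eps^2$ episodes.

For best responses, restrict all the maxima, including the one over $b$, to actions that agree with $\sigma_{-i}$. The argument is unchanged.

\paragraph{The Game.}
Pay $1/H$ to agent 1 in final state 1, and to agent 2 in final state 0. Let $\pi$ be an $\eps$-CCE with $\eps=1/(5H)$. Agent 2 has a Markov policy that always reaches 0. So agent 1 earns at most $\eps$ under $\pi$, and at most $2\eps$ by deviating to any $b$.

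Let $u_b(x)$ be the probability that $a^{(2)}\oplus(b\cdot y)=1$ when agent 1 spells $b$, agent 2 follows $\pi_2$, and the state is $(x,y)$ with $y$ uniform. This function depends only on $\pi$. Its mean on $X_{z,b}$ is within $2H\eps=2/5$ of $z_b$. Unless $z$ is exceptional for some $(b,u_b)$, rounding the numbers $\E u_b$ therefore recovers $z$. By \eqref{eq:list}, each $\pi$ is an $\eps$-CCE in at most $2K^4+1$ models.

For a fixed seed, an $N$-episode algorithm has at most $e^{N\Lambda}$ possible outputs. Averaging over the seed and a uniform $z$ gives $\frac23\,2^K\le e^{N\Lambda}(2K^4+1)$. Since $\Lambda=O(k^2)$, we get $N=\Omega(K/k^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:eval}}\label{pf:eval}
Run the learner of \eqref{eq:hyp} at accuracy $\eta/4$ and draw a pure policy from its output. By Markov's inequality, this policy is $\eta/2$-optimal with probability at least $1/3$. We call this procedure the \emph{pure learner}. Repeating it and comparing the results by Monte Carlo raises its confidence in the usual way.

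For a pure policy $\pi$, let $V_h^{\pi,R}(x_h)$ be the expected value of $R$ when $\pi$ is followed from $x_h$.

\begin{lemma}[Short Lists]\label{lem:lists}
Assume \eqref{eq:hyp}. Fix $\eta\le1/2$, a trajectory reward $R$, a pure policy $\pi$ and a step $h$. The following lists exist, are independent of the true model, and have log-size $(d\Lambda/\eta)^{O(p)}$.
\begin{enumerate}
\item[(a)] A list of pure policies that contains, for every $P\in\cP$, an $\eta$-optimal policy for $R$.
\item[(b)] A list of functions $v(x_h)\in[0,1]$ that contains, for every $P\in\cP$, one with $\E^{P,\pi}(v-V_h^{\pi,R})^2\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof} See \S\ref{pf:lists}. \end{proof}

Call the $K$ given pairs \emph{queries}. We obtain accuracy $11\eps$, which suffices after rescaling.

\paragraph{Step 1: A Tester.}
Given a function $F$ of the trajectory with values in $[-1,1]$, optimize the rewards $(1\pm F)/2$ and estimate the values of the two resulting policies. This gives a tester that uses exactly $N_0=(d/\eps)^{O(p)}$ episodes and, with probability at least $1-\eps$,
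\[
\text{accepts if }\max_\mu|V(\mu,F)|\le\eps/2,\qquad\text{rejects if }\max_\mu|V(\mu,F)|>\eps .
\]
Its \emph{record} $Z$ consists of its $N_0$ trajectories and its verdict. The record takes at most $e^{N_0\Lambda+1}$ values. For a record $z$ with trajectories $\tau^t$,
\begin{equation}\label{eq:factor}
\Pr(Z=z)=A_F(z)\prod_tP(\tau^t).
\end{equation}
Here $A_F(z)$ is the probability, over the seed, that the tester produces the actions and verdict of $z$ when fed the states of $z$. It does not depend on $P$. Set
\[
m=\big\lceil2(N_0\Lambda+1)/\eps^2\big\rceil,\qquad\eta=\eps/(4(m+1)).
\]

\paragraph{Step 2: Claims.}
A \emph{claim} for the query $(\pi,R)$ is a triple $c=(\pi,R,v)$. For $h<H$, the function $v_h$ belongs to the list of Lemma~\ref{lem:lists}(b) with accuracy $\eta^2/(2H^2)$. At the last step, $v_H(x_H)=R(x_H,\pi(x_H))$. Define
\[
\mathrm{err}(c)=\sum_h\E^\pi\big|v_h-V_h^{\pi,R}\big| .
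\]
To \emph{fit} a query, run $\pi$ for $(d\Lambda/\eta)^{O(p)}$ episodes and choose each $v_h$ to minimize the empirical mean of $(v_h-R)^2$. With probability at least $1-\eta$, all these means are accurate within $\eta^2/(4H^2)$. Then $\E^\pi(v_h-V_h^{\pi,R})^2\le\eta^2/H^2$ for each $h$, so $\mathrm{err}(c)\le\eta$.

\paragraph{Step 3: Many Claims in One Reward.}
Let $Y$ be a finite family of claims $c_j=(\pi_j,R_j,v^j)$. Let $J_h(\tau)$ be the set of indices $j$ such that $\pi_j$ agrees with the first $h$ actions of $\tau$. Define
\[
F_Y(\tau)=\sum_{h<H}\sum_j\one\big[J_h(\tau)=\{j\}\big]\big(v^j_{h+1}(x_{h+1})-v^j_h(x_h)\big).
\]
The sets $J_h$ decrease with $h$. So at most one index contributes, over an interval of steps, and the sum telescopes. Hence $|F_Y|\le1$, whatever the size of $Y$.

The event $J_h=\{j\}$ is determined by $(x_h,a_h)$ and implies $a_h=\pi_j(x_h)$. If each $v^j$ were the true value function, every term would thus have mean zero under every policy $\mu$. Moreover, a history that agrees with $\pi_j$ is at most as likely under $\mu$ as under $\pi_j$. Therefore
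\begin{equation}\label{eq:complete}
\max_\mu|V(\mu,F_Y)|\le2\sum_j\mathrm{err}(c_j).
\end{equation}

Now append any claim $c=(\pi,R,v)$ to $Y$, and write $Y+c$ for the result. On a trajectory of $\pi$, let $h^*$ be the first $h<H$ at which no policy of $Y$ agrees with $a_1,\dots,a_h$. Put $h^*=H$ if there is no such step. On this trajectory $F_{Y+c}=R-v_{h^*}(x_{h^*})$. Consequently
\begin{equation}\label{eq:sound}
V(\pi,F_{Y+c})=V(\pi,R)-\Psi(c,Y),\qquad\text{where }\Psi(c,Y)=\E^\pi v_{h^*}(x_{h^*}).
\end{equation}

\paragraph{Step 4: Scores.}
We work in phases. Initially all queries are open. In a given phase, let $\mathcal D$ be the law of the claim obtained by fitting a uniformly random open query. Let $Y$ consist of $m$ independent draws from $\mathcal D$. Let $Y'$ keep each member of $Y$ independently with probability $1/2$.

Given $Y$, let $Q_Y$ be the law of the tester's record on input $F_{Y'}$, averaged over $Y'$. Define $Q_{Y,c}$ in the same way for the input $F_{Y'+c}$. For every claim $c$, set
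\[
s(c)=\E_Y\sum_{z\text{ accepting}}\min\{Q_Y(z),Q_{Y,c}(z)\},\qquad\psi(c)=\E_{Y,Y'}\Psi(c,Y').
\]

\emph{A high score certifies a value.} Let $\kappa$ be the probability that $|V(\pi,R)-\Psi(c,Y')|>\eps$. By \eqref{eq:sound}, the tester accepts $F_{Y'+c}$ with probability at most $1-\kappa+\eps$. This probability is at least $s(c)$. Since $|V(\pi,R)-\psi(c)|\le\eps+\kappa$, every claim satisfies
\begin{equation}\label{eq:cert}
|V(\pi,R)-\psi(c)|\le2\eps+1-s(c).
\end{equation}

\emph{Half of the open queries have a claim with a high score.} Draw $c\sim\mathcal D$ independently of $Y$. With probability at least $1-\eps/4$, all $m+1$ claims have error at most $\eta$. By \eqref{eq:complete}, the tester thus accepts $F_{Y'+c}$ with overall probability at least $1-2\eps$.

Next, condition on the $m+1$ claims. Include each one according to an independent fair bit, and run the tester on those included. Apply Lemma~\ref{lem:bits} to these bits and the record. The claims are exchangeable, and the function built in Step 3 does not depend on their order. Hence
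\[
\E_{Y,c}\TV(Q_Y,Q_{Y,c})\le\sqrt{2(N_0\Lambda+1)/(m+1)}\le\eps .
\]
It follows that $\E_c\,s(c)\ge1-3\eps$. By Markov's inequality, $s(c)\ge1-6\eps$ with probability at least $1/2$. So at least half of the open queries have such a claim.

\paragraph{Step 5: Estimating All Scores at Once.}
One \emph{experiment} draws $Y$, draws $Z\sim Q_Y$, and collects one fresh trajectory from each of the $m$ policies of $Y$. It gives unbiased estimates of $s(c)$ and $\psi(c)$ for every claim $c$ simultaneously.

For $s(c)$, use
\[
\one[Z\text{ accepts}]\cdot\min\{1,\,Q_{Y,c}(Z)/Q_Y(Z)\}.
\]
The ratio is known, because the model cancels by \eqref{eq:factor}.

For $\psi(c)$, note that whether $h^*=h$ is determined by $x_h$, $\pi$ and $Y'$. Hence
\[
\E_{Y'}\Psi(c,Y')=\sum_h\sum_{x_h}P(x_h)f(x_h)
\]
for a known function $f$ with values in $[0,1]$. Let $k(x_h)$ count the policies of $Y$ that agree with the $h-1$ actions in $x_h$. By the definition of $h^*$, we have $f(x_h)=0$ when $k(x_h)=0$. So the sum of $f(x_h)/k(x_h)$ over all steps of the $m$ fresh trajectories is an unbiased estimate. It lies in $[0,mH]$.

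Let $M$ be the total number of claims for all queries. Average $O((mH/\eps)^2\log(2KM/\delta))$ independent experiments. With probability at least $1-\delta/(2K)$, all the estimates $\widehat s(c)$ and $\widehat\psi(c)$ are accurate within $\eps$. Close each query that has a claim with $\widehat s(c)\ge1-7\eps$, and answer it with $\widehat\psi(c)$. By \eqref{eq:cert}, the error is at most $11\eps$. At least half of the open queries are closed.

Thus $\lfloor\log_2K\rfloor+1$ phases suffice. Both $m$ and $1/\eta$ are at most $(d\Lambda/\eps)^{O(p)}$. So the cost of one experiment and $\log(M/K)$ are both at most $(d\Lambda/\eps)^{O(p^2)}$. This gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{pf:free}
For a function $R$ of the trajectory, write $V^*(R)=\max_\mu V(\mu,R)$. Let
\[
\mathrm{osc}(R)=V^*(R)+V^*(-R)
\]
be the largest difference between the values of two policies.

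\begin{lemma}[Bellman Backups]\label{lem:backup}
Assume \eqref{eq:hyp}. Let $h<H$ and $\eps,\delta\le1/2$, and let $f(x_{h+1})\in[0,1]$ be known. From $(d\Lambda/(\eps\delta))^{O(p^2)}$ episodes one can find a function $g(x_h,a_h)\in[0,1]$ such that $\mathrm{osc}(f-g)\le\eps$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof} See \S\ref{pf:backup}. \end{proof}

Set $\widehat Q_{i,H}=R_i$ and work backwards. Let $\widehat\pi(x_h)$ be an NE of the one-shot game $(\widehat Q_{i,h}(x_h,\cdot))_i$, with values $\widehat V_{i,h}(x_h)$. Obtain $\widehat Q_{i,h-1}$ by applying Lemma~\ref{lem:backup} to $\widehat V_{i,h}$, with accuracy $\eps/H$ and failure probability $1/(3nH)$. On every trajectory,
\[
R_i=\widehat V_{i,1}+\sum_{h\le H}(\widehat Q_{i,h}-\widehat V_{i,h})+\sum_{h<H}(\widehat V_{i,h+1}-\widehat Q_{i,h}).
\]
The first sum has mean zero under $\widehat\pi$, and nonpositive mean under any deviation of agent $i$. With probability at least $2/3$ all the backups succeed. Then the mean of the second sum differs by at most $\eps$ between any two policies. Hence $\widehat\pi$ is an $\eps$-NE. \qed

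\section{Proof of Lemmas and Propositions}
\subsection{Proof of Lemma~\ref{lem:lists}}\label{pf:lists}
(a) Suppose the pure learner uses $N$ episodes. For a fixed seed it has at most $e^{N\Lambda}$ possible outputs. For each model, the output set of a random seed contains an $\eta/2$-optimal policy with probability at least $1/3$.

Partition $\cP$ by rounding every $P(\tau)$ down to a multiple of $\eta e^{-\Lambda}/4$. There are $M\le(5e^\Lambda/\eta)^{e^\Lambda}$ cells. Within a cell, the value of any policy varies by at most $\eta/4$. Pick one representative from each cell. By a union bound, some choice of $\lceil3\ln M\rceil+1$ seeds serves all representatives. The union of their output sets is the required list. Its log-size is $N\Lambda+O(\Lambda+\log(1/\eta))$.

(b) Write $V_h=V_h^{\pi,R}$ and $J=\lceil4/\eta\rceil$. For each $\theta\in\{1/J,2/J,\dots,1\}$, define a reward as follows. It equals $R$ if the trajectory always agrees with $\pi$, equals $\theta$ if the first disagreement is at step $h$, and is zero otherwise. Its optimal value is $\E^\pi\max\{V_h,\theta\}$.

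For a pure policy $\mu$, put $b_\theta(x_h)=\one[\mu(x_h)=\pi(x_h)]$. The value of $\mu$ is at most $\E^\pi[b_\theta V_h+(1-b_\theta)\theta]$. If $\mu$ is $J^{-2}$-optimal, it follows that
\[
\E^\pi\Big[|V_h-\theta|\cdot\big|b_\theta-\one[V_h\ge\theta]\big|\Big]\le J^{-2}.
\]
Take such a $\mu$ for each $\theta$ and set $v=J^{-1}\sum_\theta b_\theta$. The average $J^{-1}\sum_\theta\one[V_h\ge\theta]$ is within $1/J$ of $V_h$. At most two thresholds are closer than $1/J$ to $V_h$, and the display controls the others. Hence $\E^\pi|v-V_h|\le3/J+J\cdot J^{-2}\le\eta$, which also bounds the squared error. The list consists of all functions $v$ formed in this way from the $J$ lists of part (a). \qed

\subsection{Proof of Lemma~\ref{lem:backup}}\label{pf:backup}
We obtain accuracy $6\eps$ and failure probability $3\delta$, which suffices after rescaling.

\paragraph{Smoothing.}
Attach to every history-action pair $(x,a)$ an independent exponential variable $\xi(x,a)$ with mean $\theta=\eps/(3H\Lambda)$. Let $\omega(\tau)$ be the sum of the $H$ variables along $\tau$. There are at most $e^{2\Lambda}$ variables, so $\E\|\omega\|_\infty\le H\theta(1+2\Lambda)\le\eps$. Define
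\[
W(R)=\E\big[V^*(R+\omega)-V^*(\omega)\big].
\]
Then $W(0)=0$ and $V^*(R)-\eps\le W(R)\le V^*(R)$. We claim that, with $\beta=8H/\theta$,
\begin{equation}\label{eq:smooth}
W(R+D)+W(R-D)-2W(R)\le\beta\|D\|_\infty^2 .
\end{equation}

Backward induction for $R+\omega$ almost surely has a unique optimal action at every history. Let $q_R(\tau)$ be the probability that the resulting policy agrees with $\tau$. Suppose it does agree, and let $\|R'-R\|_\infty\le t$. Replace $R$ by $R'$ and add $2t$ to each of the $H$ variables along $\tau$. At each history on $\tau$, the value-to-go of the action of $\tau$ rises by at least $t$. That of any other action rises by at most $t$. So the new optimal policy still agrees with $\tau$.

The shift multiplies the density of the variables by at most $e^{2Ht/\theta}$. Hence $q_{R'}\ge e^{-2Ht/\theta}q_R$. Both $P(\tau)q_R(\tau)$ and $P(\tau)q_{R'}(\tau)$ are probability distributions, so their $\ell_1$ distance is at most $4Ht/\theta$. Now use the optimal policies for $R\pm D+\omega$ as candidates for $R+\omega$. This bounds the left side of \eqref{eq:smooth} by
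\[
\sum_\tau P(\tau)\big(q_{R+D}(\tau)-q_{R-D}(\tau)\big)D(\tau).
\]
Taking $t=2\|D\|_\infty$ proves \eqref{eq:smooth}.

\paragraph{Approximate Gradients.}
Set $\gamma=\eps/\beta$ and $\eta=\gamma\eps/12$. Draw independent copies $\omega_1,\dots,\omega_K$ of $\omega$, where
\[
K=\big\lceil C\eta^{-2}\big(e^\Lambda\ln(1/\eta)+\ln(1/\delta)\big)\big\rceil .
\]
The map $R\mapsto V^*(R+\omega)-V^*(\omega)$ vanishes at $0$ and is 1-Lipschitz in $\|\cdot\|_\infty$. Apply Hoeffding's inequality on an $\eta/3$-net of $\{\|R\|_\infty\le2\}$. With probability at least $1-\delta$, the empirical average of this map is within $\eta$ of $W$ on that whole set. Also, with probability at least $1-\delta$, every $\|\omega_k\|_\infty$ is at most $\ln(Ke^{2\Lambda}/\delta)$. Condition on both events.

Let $R$ be known, with $\|R\|_\infty\le1$. We can find an $\eta$-optimal pure policy $\mu_k$ for $R+\omega_k$, for all $k$ at once. To do so, rescale these rewards to $[0,1]$, form their lists from Lemma~\ref{lem:lists}(a), and evaluate all members of the lists by Theorem~\ref{thm:eval}. Since $\ln K=O(\Lambda+\ln(1/(\eta\delta)))$, this takes $(d\Lambda/(\eps\delta))^{O(p^2)}$ episodes. The same bound allows failure probability $\delta/T$, where $T=\lceil\gamma^{-1}\ln(2/\eps)\rceil$.

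Let $\mu_R$ be the uniform mixture of the $\mu_k$. For $\|D\|_\infty\le1$, average the inequalities $V^*(R+D+\omega_k)\ge V^*(R+\omega_k)+V(\mu_k,D)-\eta$. This gives
\[
W(R+D)\ge W(R)+V(\mu_R,D)-3\eta .
\]
Use this first with $D=-R$. Then use it with $-D$ in place of $D$, together with \eqref{eq:smooth}. We obtain
\begin{equation}\label{eq:grad}
V(\mu_R,R)\ge W(R)-3\eta,\qquad W(R+D)\le W(R)+V(\mu_R,D)+\beta\|D\|_\infty^2+3\eta .
\end{equation}

\paragraph{Descent.}
We minimize $\Phi(g)=W(f-g)+W(g-f)$, starting from $g=0$. Given $g$, compute $\mu^+=\mu_{f-g}$ and $\mu^-=\mu_{g-f}$, and set
\[
b(x_h,a_h)=\one\big[\mu^+(x_h,a_h)>\mu^-(x_h,a_h)\big],\qquad g'=(1-\gamma)g+\gamma b .
\]
Recall that $\mu^\pm(x_h,a_h)$ is the probability that the drawn pure policy agrees with the whole prefix. These numbers do not involve the model, so $b$ is known.

Let $g^*=\E[f\mid x_h,a_h]\in[0,1]$. Then
\[
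V(\mu^+,f-b)-V(\mu^-,f-b)=\sum_{x_h,a_h}P(x_h)\,\big[(\mu^+-\mu^-)(g^*-b)\big](x_h,a_h)\le0,
\]
because every term is nonpositive. With the first part of \eqref{eq:grad}, this gives
\[
V(\mu^+,g-b)-V(\mu^-,g-b)\le-V(\mu^+,f-g)-V(\mu^-,g-f)\le-\Phi(g)+6\eta .
\]
The second part of \eqref{eq:grad}, with $D=\pm\gamma(g-b)$, now yields
\[
\Phi(g')\le(1-\gamma)\Phi(g)+2\beta\gamma^2+12\eta=(1-\gamma)\Phi(g)+3\gamma\eps .
\]
Initially $\Phi\le2$, so after $T$ steps $\Phi(g)\le4\eps$. Finally, $\mathrm{osc}(f-g)\le\Phi(g)+2\eps\le6\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:dc}}\label{pf:dc}
Fix a best-response task and let $v(P')$ be its optimal value in model $P'$. Let $\mathcal L_k(P')$ be the likelihood of the transitions in the first $k-1$ episodes. In episode $k$, choose $P^k$ to maximize $v(P')+\ln\mathcal L_k(P')/(2\lambda)$, and play its best response.

For each $h$ and $P'$, multiply the square-root likelihood ratio of the step-$h$ transitions by $\exp\big(\sum_{t<k}\E^{P,\pi^t}D_{\mathrm H}^2(P'_h,P_h)\big)$. The product is a nonnegative supermartingale in $k$. Put $\beta=H\ln(3H|\cP|)$. By Ville's inequality and a union bound, with probability at least $2/3$,
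\[
\tfrac12\ln\frac{\mathcal L_k(P')}{\mathcal L_k(P)}+\sum_{t<k}\ell(P',\pi^t)\le\beta\qquad\text{for all }k\text{ and }P'.
\]
On this event, $v(P)\le v(P^k)+\big(\beta-\sum_{t<k}\ell(P^k,\pi^t)\big)/\lambda$. Sum over $k$ and apply \eqref{eq:dc} with $d=d_{\mathrm{uni}}$ and $\lambda=\sqrt{K\beta/d}$. The total suboptimality is at most $2\sqrt{Kd\beta}+6dH\le K\eps$. Output the uniform mixture of the policies played. \qed

\section{Technical Tools}
\begin{lemma}[Geometric Median]\label{lem:median}
Let $\widehat q$ minimize $\sum_jw_j\rho(\cdot,q_j)$ in a metric space with distance $\rho$, where $w$ is a probability vector. If $w(G)\ge3/4$, then $\rho(\widehat q,q)\le4\sum_{j\in G}w_j\rho(q_j,q)$ for every point $q$.
\end{lemma}
\begin{proof}
The difference $\rho(\widehat q,q_j)-\rho(q,q_j)$ is at least $\rho(\widehat q,q)-2\rho(q,q_j)$, and also at least $-\rho(\widehat q,q)$. Use the first bound on $G$ and the second elsewhere. The weighted sum of the differences is nonpositive, which gives the claim.
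\end{proof}

\begin{lemma}\label{lem:tv}
For all models $P,P'$, policies $\pi$ and steps $h<H$,
\[
\E^{P,\pi}\,\TV\big(P'_h(\cdot\mid s_h,a_h),P_h(\cdot\mid s_h,a_h)\big)\le2\,\TV(P'^\pi,P^\pi).
\]
Moreover, $1-D_{\mathrm H}^2(q,q')\le\exp(-\TV(q,q')^2/2)$ for all distributions $q,q'$.
\end{lemma}
\begin{proof}
Consider the law of $x_{h+1}$ obtained by following $P^\pi$ up to $(x_h,a_h)$ and then applying $P'_h$. Its distance from the law under $P^\pi$ equals the left side. Its distance from the law under $P'^\pi$ is at most $\TV(P'^\pi,P^\pi)$. The triangle inequality gives the first claim. The second follows from $\TV^2\le1-(1-D_{\mathrm H}^2)^2$, a consequence of Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:bits}
Let $B_0,\dots,B_m$ be independent fair bits, and let $Z$ take at most $e^{I_0}$ values. Let $t_j$ be the total variation distance between the laws of $Z$ given $B_j=0$ and given $B_j=1$. Then the average of the $t_j$ is at most $\sqrt{2I_0/(m+1)}$.
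\end{lemma}
\begin{proof}
By independence, $\sum_jI(B_j;Z)\le I(B_0,\dots,B_m;Z)\le I_0$. Pinsker's inequality gives $I(B_j;Z)\ge t_j^2/2$. Now apply Cauchy--Schwarz.
\end{proof}

\end{document}
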